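# Graph Neural Bandits on Sparse Labelled Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for graph neural bandits do not depend on the edges of the graphs. We ask how much sparsity helps when the node features are one-hot labels, and we determine the minimax regret for the graph neural tangent kernel. One formula gives it, up to powers of $\log T$, jointly in the horizon $T$, the number of nodes, the number of candidate graphs and a bound on any moment of the degrees. For arbitrarily large trees, planar graphs or graphs of bounded average degree with $d$ labels, the rate is $T^{7/10}$ for $d=2$, $T^{37/50}$ for $d=3$, and $T^{1-(3d-2)/(2d^2+4d-4)}$ for $d\ge4$. The previous guarantee was $T^{1-1/(2d)}\sqrt{\log|\mathcal G|}$ for a library $\mathcal G$ of graphs. A large library costs a power of $T$ exactly when there are at most three labels. An elimination algorithm attains the rate, and exact Thompson Sampling attains it in Bayesian regret under every prior.

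## 1 Introduction

In a graph action bandit, a learner repeatedly selects a graph from a library $\mathcal G$ and observes a noisy reward. Kassraie et al. (2022) and Wu and Amini (2024) model the reward by a graph neural network (GNN). Each node sums the features of its neighbors, normalizes the sum and passes it to a perceptron, and the outputs are averaged over the $N$ nodes. Their regret bounds, for phased elimination and Thompson Sampling (TS) respectively, contain no explicit $N$. Both contain $\sqrt{\log|\mathcal G|}$, which can be of order $\sqrt N$ even for a library of trees.

These analyses make no use of the edges. With arbitrary real features this is unavoidable, because a perfect matching can already present any input to the perceptron. In the motivating applications, however, features are often categories, such as atom types. The input at a node is then the direction of an integer vector whose entries sum to the degree. Reaching many directions requires high degrees, and a sparse graph has few nodes of high degree. This raises the question we study: *how does the regret depend on the sparsity of the graphs, and is it then independent of their size?*

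**Contribution.** We determine the minimax regret up to logarithmic factors (Theorem 4.1) and show that exact TS matches it in Bayesian regret (Theorem 4.2). Sparsity improves the exponent of $T$ for every number of labels. With two or three labels, the rate is polynomially above $\sqrt{T\gamma_T}$ and polynomially below $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain. The upper bounds rest on a general fact. If a feature map is a sum of a few blocks, and block $j$ has dimension $m_j$ and takes $n_j$ values, then regret of order $\sum_j\sqrt{Tm_j\log n_j}$ is attainable up to logarithms. The usual analysis gives $\sqrt{T(\sum_j m_j)(\sum_j\log n_j)}$.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_U^2=x^\top Ux$. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$. Positive constants $c,C$ depend only on the number of labels $d$ and the network depth $L$, unless stated otherwise. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$, but never $\log N$ or $\log|\mathcal G|$.

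## 2 Related Works

**Graph Bandit.** Kassraie et al. (2022) prove $\gamma_T=\tilde O(T^{1-1/d})$ for the graph neural tangent kernel (GNTK) and obtain regret $\tilde O(T^{1-1/(2d)}\sqrt{\log|\mathcal G|})$. Wu and Amini (2024) introduce `GNN-TS` and state a bound in terms of $\log|\mathcal G|$ and an effective dimension of the library. We use their architecture. We know of no earlier minimax rate that depends on the degrees.

**Kernel Bandit.** The standard upper bounds are $\sqrt{T\gamma_T}$ times logarithmic factors in $T$ and $|\mathcal G|$ (Valko et al., 2013), and $\tilde O(\gamma_T\sqrt T)$ (Chowdhury and Gopalan, 2017). Whitehouse et al. (2023) improve the second by tuning the regularization. Scarlett et al. (2017) prove lower bounds by hiding a bump. Ma and Scarlett (2026) prove $\Omega(\sqrt{T\gamma_T/\log T})$ for general kernels. For $d\le3$ our lower bound exceeds this by a power of $T$.

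**Techniques.** Our algorithm uses the layers of Auer (2002) and Valko et al. (2013). Its widths are built from differences of variances, which appear in optimal design for a subset of parameters (Kiefer, 1961). We sum them by a variant of the elliptical potential argument (Abbasi-Yadkori et al., 2011). The TS proof extends the information ratio argument of Russo and Van Roy (2016). Quantization and chaining were used in bandits by Dong and Van Roy (2018), Cesa-Bianchi et al. (2017) and Gouverneur et al. (2024). Our covering argument uses Maurey's method (Pisier, 1981), as in entropy bounds for convex hulls (Carl, 1997). The lower bound combines a product of bandits (Audibert et al., 2014), an eigenvalue estimate in the style of Ball (1992), and the regular distribution of rational points (cf. Baker and Schmidt, 1970).

## 3 Problem Formulation and Methodology

### 3.1 Labelled Graph Action Bandit

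A labelled graph $G=(\mathbf X,\mathbf A)$ is a simple undirected graph on $N\ge2$ nodes in which each row of $\mathbf X$ is one of the basis vectors $e_1,\dots,e_d\in\mathbb R^d$, with $d\ge2$. Smaller graphs are padded with isolated nodes. For $\Delta\ge1$ and $p\in[1,\infty]$, let $\mathcal S_{N,\Delta,p}$ be the class of labelled graphs with
$$\Big(\frac1N\sum_{i=1}^N\deg(i)^p\Big)^{1/p}\le\Delta .$$
Thus $p=1$ bounds the average degree and $p=\infty$ bounds the maximum degree.

The learner knows a library $\mathcal G$ and a horizon $T\ge3$. In round $t$ it sees a nonempty set $\mathcal G_t\subset\mathcal G$, selects $G_t\in\mathcal G_t$ and observes $y_t=\mu(G_t)+\varepsilon_t$. Its regret is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_{G\in\mathcal G_t}\mu(G)-\mu(G_t)\Big].$$

### 3.2 Graph Neural Tangent Kernel Model

Let $u(x)=x/\|x\|_2$ and $u(0)=0$. The aggregated feature of node $i$ is $h_i^G=u((\mathbf A\mathbf X)_{i*})$. The vector $(\mathbf A\mathbf X)_{i*}$ counts the labels of the neighbors of $i$.

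We use the standard tangent kernel of a bias-free ReLU perceptron with $L\ge2$ layers (Jacot et al., 2018; Bietti and Bach, 2021), scaled to have unit diagonal. Put
$$\kappa_0(z)=1-\frac{\arccos z}{\pi},\qquad \kappa_1(z)=z\kappa_0(z)+\frac{\sqrt{1-z^2}}{\pi}.$$
For unit vectors $h,h'$, define
$$\Sigma_1=\Theta_1=\langle h,h'\rangle,\quad \Sigma_{l+1}=\kappa_1(\Sigma_l),\quad \Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1},\quad k_{\rm MLP}(h,h')=\Theta_L/L .$$
Let $\phi$ be its feature map into its reproducing kernel Hilbert space $\mathcal H$, and set $\phi(0)=0$. The GNTK is
$$k(G,G')=\langle\Phi(G),\Phi(G')\rangle,\qquad \Phi(G)=\frac1N\sum_{i=1}^N\phi(h_i^G).$$

### 3.3 Block Elimination

A *block decomposition* of a library, with remainder $\zeta$, is an identity $\Phi=\psi_1+\dots+\psi_J+\psi_{J+1}$ on $\mathcal G$, with $J\le T$, such that:

- For $j\le J$, the map $\psi_j$ takes $n_j$ distinct values. They have norm at most $2$ and span a space of dimension $m_j$.
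- The last map satisfies $\|\psi_{J+1}(G)\|\le\zeta$ for all $G$.

We number the blocks so that $n_1\le\dots\le n_J$. The library need not be a product over the blocks.

Define $x(G)=(\psi_1(G),\dots,\psi_J(G),T^{-1/2}\psi_{J+1}(G))$, and let $x_{\le j}$ be $x$ with the blocks after $j$ set to zero. All these vectors lie in a finite-dimensional space. For a set $\mathcal D$ of past rounds and $0\le j\le J+1$, put
$$U_j=I+\sum_{\tau\in\mathcal D}x_{\le j}(G_\tau)x_{\le j}(G_\tau)^\top,\qquad \sigma_j^2(G)=\|x_{\le j}(G)\|_{U_j^{-1}}^2 .$$
The estimate and its width are
$$\hat\mu(G)=x(G)^\top U_{J+1}^{-1}\sum_{\tau\in\mathcal D}x(G_\tau)y_\tau,\qquad W(G)=\sum_{j=1}^{J+1}\beta_j\sqrt{\sigma_j^2(G)-\sigma_{j-1}^2(G)},\tag{1}$$
where
$$\beta_j=\sqrt j+\sqrt{2\log(2T^4n_j^{\,j})}\quad(j\le J),\qquad \beta_{J+1}=\sqrt{2T}+\sqrt{2T\log(2T^2)}.$$
Appendix A.2 shows that the differences in (1) are nonnegative. Each block contributes an increment of variance, and that increment pays for a union bound only over the blocks up to it.

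**Algorithm 1: Block Elimination.** Set $\Lambda=\lceil\log_2T\rceil$ and $\mathcal D_1=\dots=\mathcal D_\Lambda=\emptyset$. Break ties by a fixed order. In round $t$, set $\mathcal C=\mathcal G_t$, and for $\ell=1,\dots,\Lambda$:

1. Compute $\hat\mu$ and $W$ from $\mathcal D_\ell$.
2. If some $G\in\mathcal C$ has $W(G)>2^{-\ell}$, play it, add $t$ to $\mathcal D_\ell$ and end the round.
3. Otherwise, keep only the graphs $G\in\mathcal C$ with $\hat\mu(G)\ge\max_{\mathcal C}\hat\mu-2^{1-\ell}$.

If the round passes all the layers, play any graph in $\mathcal C$.

## 4 Regret Bounds for Sparse Labelled Graphs

**The Rate.** For $q\ge1$, define
$$w(q)=\min\{1,(\Delta/q)^p\},\qquad \rho(q)=w(q)\,q^{-d/(2d-2)},$$
with $w(q)=\mathbb I\{q\le\Delta\}$ when $p=\infty$. For a library size $K\in[T,\infty]$, let
$$\Psi=\max_{\substack{1\le q\le N\\ 1\le s\le\min\{q^d,\ Nw(q),\ \log K\}}}\ \min\Big\{\sqrt{q^d\,s\,T},\ \frac{T\rho(q)}{\sqrt s}\Big\},\tag{2}$$
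where $q$ and $s$ are real. We have $\sqrt T\le\Psi\le T$, the first inequality by taking $q=s=1$.

The terms of (2) have the following meaning. Nodes of degree about $q$ reach about $q^d$ directions, and they form at most a fraction $w(q)$ of a graph. Finding $s$ good directions among these costs regret $\sqrt{q^dsT}$. The norm constraint limits the total reward of those directions to $\rho(q)/\sqrt s$.

**Assumption 1 (Bounded RKHS norm).** The reward is $\mu(G)=\langle f,\Phi(G)\rangle$ with $\|f\|_{\mathcal H}\le1$. Equivalently, $\|\mu\|_k\le1$.

**Assumption 2 (Noise).** The $\varepsilon_t$ are i.i.d., centered and subgaussian with variance proxy $1$.

**Assumption 3 (Oblivious action sets).** The sets $\mathcal G_t$ are fixed before the interaction.

We do not require the Gram matrix of the library to be invertible. For a class $\mathcal S$ of graphs, define
$$R_T^*(\mathcal S,K)=\sup_{\mathcal G\subset\mathcal S,\ |\mathcal G|\le K}\ \inf_{\text{policy}}\ \sup R_T,$$
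where the last supremum is over the instances satisfying Assumptions 1–3.

**Theorem 4.1.** *For all $N\ge2$, $\Delta\ge1$, $p\in[1,\infty]$ and $3\le T\le K\le\infty$,*
$$\frac{c\,\Psi}{\sqrt{\log T}}\ \le\ R_T^*(\mathcal S_{N,\Delta,p},K)\ \le\ C\,\Psi\log^3T .$$
*Algorithm 1 attains the upper bound. The lower bound holds with $\mathcal G_t=\mathcal G$ and Gaussian noise, on average over a prior on $f$. For $K=\infty$ it improves to $c\Psi$.*

Exact TS draws $G_t$ from the posterior law of the optimal graph. It uses neither the decomposition nor $(\Delta,p)$.

**Theorem 4.2.** *Let $\mathcal G_t=\mathcal G\subset\mathcal S_{N,\Delta,p}$ with $|\mathcal G|\le K$. For every prior on the unit ball of $\mathcal H$ and every known noise law satisfying Assumption 2, exact TS has Bayesian regret at most $C\Psi\log^2T$.*

In the two corollaries, constants may also depend on $\Delta$ and $p$.

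**Corollary 4.3 (Graph size).** *Fix $\Delta\ge2$, and let $\mathcal S\subset\mathcal S_{N,\Delta,1}$ contain all labelled trees on $N$ nodes. Then $R_T^*(\mathcal S,\infty)$ is, up to powers of $\log T$,*
$$\begin{cases}\min\{N\sqrt T,\ N^{1/4}T^{5/8},\ T^{7/10}\},& d=2,\\[2pt] \min\{N^{3/2}\sqrt T,\ N^{1/18}T^{13/18},\ T^{37/50}\},& d=3,\\[2pt] \min\big\{N^{d/2}\sqrt T,\ T^{1-\frac{3d-2}{2d^2+4d-4}}\big\},& d\ge4.\end{cases}$$

Let $\gamma_T$ be the supremum of $\frac12\log\det(I+[k(G_a,G_b)]_{a,b\le T})$ over $N$ and $G_1,\dots,G_T\in\mathcal S_{N,\Delta,p}$.

**Corollary 4.4 (Library size).** *Fix $\Delta$ and $p<\infty$, and put $\alpha=\frac pd+\frac1{2d-2}$. Then $\gamma_T=\tilde\Theta(T^{1/(2\alpha+1)})$. If $T\le K\le T^{O(1)}$, then $\sup_NR_T^*(\mathcal S_{N,\Delta,p},K)=\tilde\Theta(\sqrt{T\gamma_T})$. For unrestricted libraries,*
$$\sup_NR_T^*(\mathcal S_{N,\Delta,p},\infty)=\begin{cases}\tilde\Theta\big(T^{\frac{\alpha+1}{2\alpha+1}}\big),&\alpha\le1/2,\\[2pt] \tilde\Theta\big(T^{\frac{2\alpha+5}{4\alpha+6}}\big),&\alpha>1/2.\end{cases}$$
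*Hence the library size changes the exponent if and only if $p>d(d-2)/(2d-2)$.*

The table lists the exponents of $T$ for bounded average degree.

| Labels $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Kassraie et al. (2022), times $\sqrt{\log\lvert\mathcal G\rvert}$ | 3/4 | 5/6 | 7/8 | 19/20 |
| $\gamma_T\sqrt T$ | 5/6 | 25/26 | above 1 | above 1 |
| **Minimax, all libraries** | **7/10** | **37/50** | **17/22** | **52/59** |
| **Minimax, polynomial libraries** | **2/3** | **19/26** | **17/22** | **52/59** |

Labels alone do not give this improvement. If $\Delta$ and $N$ are at least $q=T^{(d-1)/d^2}$, then taking this $q$ and $s=1$ gives $\Psi\ge T^{1-1/(2d)}$.

Our results concern the infinite-width kernel with one convolution, and we do not track the dependence of constants on $d$. We make no claim about `GNN-TS`, whose samples are independent across graphs. Action sets that react to the history are not covered. Jin (2026) shows that they can be polynomially harder even in linear bandits.

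## 5 Proof of the Regret Bounds

We state the lemmas here and prove them in Appendix A.

### 5.1 Decomposition Bound

The blocks correspond to dyadic degrees. High degrees give blocks of large dimension, but these carry little weight and can be rounded to few values.

**Lemma 5.1.** *Every library $\mathcal G\subset\mathcal S_{N,\Delta,p}$ with $|\mathcal G|\le K$ has a block decomposition with*
$$J\le C\log T,\qquad \zeta\le C\,\frac{\Psi\log T}{T},\qquad m_j\log(Tn_j)\le C\,\frac{\Psi^2\log T}{T}\quad(j\le J).$$

### 5.2 Estimation and Exploration Bounds

The next three lemmas hold for any block decomposition.

**Lemma 5.2 (Confidence).** *With probability at least $1-2/T$, the inequality $|\hat\mu(G)-\mu(G)|\le W(G)$ holds for all graphs, rounds and layers of Algorithm 1.*

**Lemma 5.3 (Cumulative width).** *Let $W_t$ be the width of $G_t$ just before $t$ is added to $\mathcal D_\ell$. Then*
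$$\sum_{t\in\mathcal D_\ell}\min\{1,W_t\}\le\sqrt{2|\mathcal D_\ell|}\,\Big(\sum_{j\le J}\beta_j\sqrt{m_j\log(1+4T)}+\beta_{J+1}\zeta\Big).$$

**Lemma 5.4 (Thompson Sampling).** *In the setting of Theorem 4.2, the Bayesian regret of exact TS is at most $2\sum_{j\le J}\sqrt{T\,j\,m_j\log n_j}+T\zeta$.*

### 5.3 Ingredients of the Lower Bound

Call $y\in[0,1]^{d-1}$ a *$Q$-rational point* if $ay$ is an integer vector for some $a\in[Q]$. The vector $(a,ay)$ is then a possible neighbor count. Its entries are at most $Q$ and its direction is $u((1,y))$. Separation is measured in the sup norm.

**Lemma 5.5.** *For every integer $Q\ge2$, there is a $Q^{-d/(d-1)}$-separated set of at least $cQ^d$ points that are $Q$-rational, one of which is $0$.*

**Lemma 5.6.** *Let $y_1,\dots,y_M\in[0,1]^{d-1}$ be $\delta$-separated, with $\delta\le1$. The Gram matrix of $k_{\rm MLP}$ at the points $u((1,y_i))$ is at least $c\delta I$.*

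**Lemma 5.7.** *Consider actions $a\in[n]^r$, $n\ge2$, with mean rewards $g\sum_{i\le r}\mathbb I\{a_i=a_i^*\}$ and standard Gaussian noise. If $a^*$ is uniform and $0<g\le\frac12\sqrt{n/T}$, every policy has expected regret at least $rgT/4$.*

### 5.4 Proof of Theorems 4.1 and 4.2

**Upper bounds.** Use the decomposition of Lemma 5.1 and work on the event of Lemma 5.2. When layer $\ell$ eliminates, all its candidates have width at most $2^{-\ell}$. So the best graph of $\mathcal G_t$ survives, and every survivor has gap at most $4\cdot2^{-\ell}$.

A graph played at layer $\ell$ therefore has gap at most $8\cdot2^{-\ell}\le8\min\{1,W_t\}$. For $\ell=1$ this follows from $|\mu|\le1$. Rounds that pass all layers cost at most $4$ in total, and the failure event costs at most $4$ in expectation. Since $\sum_\ell\sqrt{|\mathcal D_\ell|}\le\sqrt{\Lambda T}$, Lemma 5.3 gives
$$R_T\le8+8\sqrt{2\Lambda T}\,\Big(\sum_{j\le J}\beta_j\sqrt{m_j\log(1+4T)}+\beta_{J+1}\zeta\Big).$$
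For $j\le J$ we have $\beta_j^2m_j\le CJm_j\log(Tn_j)\le C\Psi^2\log^2T/T$. The sum thus contributes at most $C\Psi\log^3T$, and the remainder contributes at most $C\Psi\log^2T$. Theorem 4.2 follows by substituting Lemma 5.1 into Lemma 5.4.

**Lower bound.** Let $(q,s)$ attain the maximum in (2), and write $w=w(q)$. Let $q_0$ be a sufficiently large constant depending on $d$.

Suppose first that $q\le q_0$, so that $\Psi\le C\sqrt T$. Take two maximum matchings, one with all labels $1$ and one with all labels $2$. Their features are $\omega\phi(e_1)$ and $\omega\phi(e_2)$ with $\omega\ge2/3$, and $0\le k_{\rm MLP}(e_1,e_2)\le1-1/L$. Lemma 5.7 with $r=1$, $n=2$ and $g=c/\sqrt T$ gives regret $c\sqrt T$. From now on, assume $q>q_0$.

*Directions.* Apply Lemma 5.5 with $Q=\lfloor q/(16d^2)\rfloor$. This gives $0$ and $M\ge\max\{2,cq^d\}$ further points, separated by at least $\delta=q^{-d/(d-1)}$. Set
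$$r=\max\Big\{1,\Big\lfloor\min\Big(\frac s2,\frac M2,\frac{\log K}{\log T}\Big)\Big\rfloor\Big\},\qquad n=\min\{T,\lfloor M/r\rfloor\}.$$
Then $n\ge2$, $n^r\le K$ and $cs/\log T\le r\le s$. If $K=\infty$, then $r\ge cs$. Choose $r$ disjoint groups of $n$ nonzero points each.

*Graphs.* Put $H=\min\{N/2,Nw\}$. Since $1\le s\le Nw$, we have $H\ge r$. Hence $b=\lfloor H/r\rfloor\ge Nw/(4r)$. Give each group $b$ nodes of label $1$, called hubs. For each label, form a pool of $P=\lfloor N/(2d)\rfloor\ge N/(4d)$ further nodes with that label. Leave the other nodes isolated.

For $a\in[n]^r$, build $G^a$ by giving every hub of group $i$ the neighbor count of the $a_i$-th point of that group. Take the neighbors from each pool in cyclic order. Since $Q\le P$, the graph is simple.

A hub has degree at most $dQ\le q/2$. Since $wq\le\Delta$, a pool node has degree at most
$$\lceil HQ/P\rceil\le\lceil wq/4\rceil\le\lceil\Delta/4\rceil\le\Delta.\tag{3}$$
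For finite $p$, the $p$-th degree moment is at most $w(q/2)^p+\Delta^p/2\le\Delta^p$. For $p=\infty$, feasibility in (2) forces $q\le\Delta$. In both cases $G^a\in\mathcal S_{N,\Delta,p}$.

*Rewards.* Given $a^*\in[n]^r$, prescribe the value $v$ at the $r$ directions selected by $a^*$. Prescribe $0$ at the other $M+1-r$ directions, which include $e_1=u((1,0))$. By Lemma 5.6, the minimum-norm interpolant satisfies $\|f\|^2\le Crv^2/\delta$.

Every node other than a hub has feature $e_1$ or $0$. Therefore
$$\mu(G^a)=g\sum_{i\le r}\mathbb I\{a_i=a_i^*\},\qquad g=vb/N.$$
The constraint $\|f\|\le1$ permits every $g\le c_1\rho(q)r^{-3/2}$, for a constant $c_1\le1/2$. Lemma 5.7 gives regret at least
$$\frac{rT}4\min\Big\{\frac12\sqrt{\frac nT},\ c_1\rho(q)r^{-3/2}\Big\}\ \ge\ c\min\Big\{\sqrt{q^drT},\ \frac{T\rho(q)}{\sqrt r}\Big\}.$$
For the inequality, either $n\ge M/(2r)$, or $n=T$ and the second entry on the left is the smaller one. The bounds on $r$ complete the proof. ∎

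### 5.5 Proof of the Corollaries

For fixed $\Delta$ and finite $p$, $\rho(q)$ is of order $q^{-d\alpha}$. Put $A=\sqrt{q^dsT}$ and $B=Tq^{-d\alpha}s^{-1/2}$. For $\tau\in[0,1]$,
$$\min\{A,B\}\le A^\tau B^{1-\tau}=T^{1-\tau/2}\,q^{d(\tau/2-\alpha(1-\tau))}\,s^{\tau-1/2},\tag{4}$$
with equality when $A=B$.

**Corollary 4.4.** Taking the supremum over $N$ removes the constraints in (2) that involve $N$.

With $\tau=2\alpha/(2\alpha+1)$, the right side of (4) is $T^{(\alpha+1)/(2\alpha+1)}s^{\tau-1/2}$. The last factor is at most $1$ if $\alpha\le1/2$, and is at most $\sqrt{\log K}$ in any case. The value $T^{(\alpha+1)/(2\alpha+1)}$ is attained at $s=1$ and $A=B$.

If $\alpha>1/2$, take $\tau=(2\alpha+1)/(2\alpha+3)>1/2$. The right side becomes $T^{(2\alpha+5)/(4\alpha+6)}(s/q^d)^{\tau-1/2}$. The last factor is at most $1$, and for $K=\infty$ the bound is attained at $s=q^d$ and $A=B$.

It remains to compute $\gamma_T$. Take a dyadic $q$ with $q^d$ of order $T^{1/(2\alpha+1)}$, so that $T\rho(q)^2$ is of order $q^d$. By (5) in Appendix A.1, every $\Phi(G)$ is within $C\rho(q)$ of a fixed space of dimension at most $Cq^d$. Fischer's inequality gives $\gamma_T\le Cq^d\log T+CT\rho(q)^2$.

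Conversely, the construction in Section 5.4 with $r=1$ and large $N$ gives $n$ graphs, with $n$ of order $q^d$. The feature of each is $b/N$ times that of its own direction, plus a multiple of $\phi(e_1)$. By Lemma 5.6 their Gram matrix is at least $c\rho(q)^2I$. Repeating each graph $\lfloor T/n\rfloor$ times gives $\gamma_T\ge cq^d$. ∎

**Corollary 4.3.** For $p=1$, replacing $\Delta$ by $1$ changes $\Psi$ by a constant factor, as one sees by replacing $s$ with $\max\{1,s/\Delta\}$. We may therefore compute with $\Delta=1$.

We first transfer the lower bound to trees. When $\Delta=1$, (3) shows that each $G^a$ is a forest of stars. Every star has a leaf of label $1$. Choose one such leaf per star, relabel the isolated nodes as $1$, and join all these nodes by a path. The result is a tree. Its hubs are unchanged and all other nodes have feature $e_1$, so its reward is unchanged. In the case $q\le q_0$, replace the matchings by paths.

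We now evaluate (2), whose constraints are $q\ge1$ and $1\le s\le\min\{q^d,N/q\}$. They imply $A\le N^{d/2}\sqrt T$. The bounds that do not involve $N$ were proved above, and $\alpha>1/2$ exactly when $d\le3$. For $d=2$, taking $\tau=3/4$ in (4) gives $T^{5/8}(qs)^{1/4}$. For $d=3$, taking $\tau=5/9$ gives $T^{13/18}(qs)^{1/18}$. Since $qs\le N$, every listed term is an upper bound on $\Psi$.

To see that one of them is attained, move continuously from $(q,s)=(1,1)$ to $(N,1)$. For $d\ge4$, keep $s=1$. For $d\le3$, follow $s=\min\{q^d,N/q\}$. Initially $A\le B$. If $A=B$ at some point, then (4) is an equality there and gives a listed term. Otherwise the endpoint gives $\min\{A,B\}=N^{d/2}\sqrt T$. ∎

## A Proofs of the Lemmas in the Regret Analysis

### A.1 Proof of Lemma 5.1

**Rounding the nodes.** Put $q_j=2^j$ and $Z_0=\{0\}$. For $j\ge1$, let $Z_j$ consist of $0$, the directions of all neighbor counts of degree at most $q_j$, and a $q_j^{-d/(d-1)}$-net of the unit sphere. We can arrange that $|Z_j|\le Cq_j^d$.

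Let $\pi_j(h)$ be a nearest point of $Z_j$ to $h$, and let $\xi_j(h)=\phi(h)-\phi(\pi_j(h))$. By Lemma B.1, $\|\xi_j(h)\|\le Cq_j^{-d/(2d-2)}$. For $j=0$ this bound is trivial.

In a given graph, let $I_0=[N]$, and for $j\ge1$ let $I_j$ be the set of nodes of degree above $q_j$. These sets decrease with $j$. Markov's inequality gives $|I_j|\le Nw(q_j)$, and $\xi_j(h_i^G)=0$ for $i\notin I_j$. Hence $\Xi_j(G)=\frac1N\sum_i\xi_j(h_i^G)$ satisfies
$$\Xi_0=\Phi,\qquad \|\Xi_j(G)\|\le C\rho(q_j),\qquad \Phi(G)-\Xi_j(G)\in\operatorname{span}\phi(Z_j).\tag{5}$$

**Choosing the scales.** Put $\eta=\Psi/T\ge T^{-1/2}$. Call $j$ *active* if $q_j\le N$, $Nw(q_j)\ge1$ and $\rho(q_j)\ge2\eta$. For active $j$, set
$$s_j=\min\Big\{q_j^d,\ Nw(q_j),\ \log K,\ \frac{\rho(q_j)^2}{4\eta^2}\Big\}\ge1 .$$
The pair $(q_j,s_j)$ is feasible in (2), and $T\rho(q_j)/\sqrt{s_j}\ge2\Psi$. The other entry of the minimum in (2) must therefore be at most $\Psi$, that is,
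$$q_j^d\,s_j\le\Psi^2/T\le T.\tag{6}$$

Let $J$ be the first inactive index. By (6), $J\le1+\frac12\log_2T$. If $q_J>N$ or $Nw(q_J)<1$, then $I_J$ is empty. Otherwise $\rho(q_J)<2\eta$. In all cases $\|\Xi_J\|\le C\eta$.

**Covering the blocks.** For $0\le j<J$, let
$$D_j(G)=\Xi_j(G)-\Xi_{j+1}(G)=\frac1N\sum_{i\in I_j}\big[\phi(\pi_{j+1}(h_i^G))-\phi(\pi_j(h_i^G))\big].$$
Let $\mathcal A_j$ consist of $0$ and all possible values of the bracket. It has at most $|Z_j||Z_{j+1}|\le CT^2$ elements. They have norm at most $Cq_j^{-d/(2d-2)}$ and span a space of dimension at most $Cq_j^d$. Also $\|D_j(G)\|\le2$.

The $\eta$-covering number of $D_j(\mathcal G)$ is at most each of the following.

1. $(1+4/\eta)^{Cq_j^d}$, by comparing volumes.
2. $|\mathcal A_j|^{Nw(q_j)}$, by listing the terms of the sum.
3. $K$, by listing the graphs.
4. $|\mathcal A_j|^{\nu}$ with $\nu=\lceil C\rho(q_j)^2/\eta^2\rceil$, by Maurey's argument. Indeed, $D_j(G)$ is the mean of a random element of $w(q_j)\mathcal A_j$. An average of $\nu$ independent copies has mean squared error at most $C\rho(q_j)^2/\nu\le\eta^2$, so some realization is within $\eta$.

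The covering number is thus at most $\exp(Cs_j\log T)$. A maximal subset of $D_j(\mathcal G)$ with pairwise distances above $2\eta$ is no larger than this. Round $D_j(G)$ to a nearest point of that subset.

The $J$ rounded maps, reordered by their numbers of values, are the blocks. The block at scale $j$ has dimension at most $Cq_j^d$ and at most $\exp(Cs_j\log T)$ values, so (6) gives the stated bound. The remainder has norm at most $2J\eta+C\eta$. ∎

### A.2 Proof of Lemma 5.2

**Independence.** Generate independent noise variables $\varepsilon_{\ell,t}$ for $\ell\le\Lambda+1$. Use $\varepsilon_{\ell,t}$ when round $t$ ends at layer $\ell$, where $\Lambda+1$ stands for passing all layers. The layer is determined before the reward is drawn, so the law of the interaction is unchanged.

Widths depend only on the stored graphs, and the sets $\mathcal G_t$ are fixed. By induction on $\ell$ and then on $t$, the candidates reaching layer $\ell$, and the rounds and graphs stored there, are functions of the noise in the layers below $\ell$. Conditionally on that noise, the design in layer $\ell$ is deterministic and its noise is i.i.d.

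**Orthogonal increments.** Fix a layer, a round and a graph $G$. Write $U=U_{J+1}$, $x_\tau=x(G_\tau)$ and $v_j=U_j^{-1}x_{\le j}(G)$. The vector $v_j$ is supported on the first $j$ blocks. For any $z$ supported on those blocks,
$$v_j^\top Uz=v_j^\top U_jz=x(G)^\top z=v_{J+1}^\top Uz.$$
So $v_j$ is the $U$-orthogonal projection of $v_{J+1}$ onto the first $j$ blocks. With $z_j=v_j-v_{j-1}$, Pythagoras' theorem gives
$$\sigma_j^2(G)-\sigma_{j-1}^2(G)=\|z_j\|_U^2=\|z_j\|^2+\sum_{\tau\in\mathcal D}\langle z_j,x_\tau\rangle^2.\tag{7}$$

**The error.** Let $\theta=(f,\dots,f,\sqrt Tf)$, so that $\mu(G)=\langle x(G),\theta\rangle$. Then
$$\hat\mu(G)-\mu(G)=\sum_{j=1}^{J+1}\Big(\sum_{\tau\in\mathcal D}\langle z_j,x_\tau\rangle\varepsilon_\tau-\langle z_j,\theta\rangle\Big).$$
We have $|\langle z_j,\theta\rangle|\le\sqrt j\,\|z_j\|_U$ for $j\le J$, and $|\langle z_{J+1},\theta\rangle|\le\sqrt{2T}\,\|z_{J+1}\|_U$.

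For $j\le J$, the vector $z_j$ depends on $G$ only through $x_{\le j}(G)$, which takes at most $n_j^{\,j}$ values. By (7), the noise sum is conditionally subgaussian with variance proxy $\|z_j\|_U^2$. Take a union bound over these values and over at most $T^3$ triples of layer, round and block. Outside an event of probability $1/T$, every such sum is at most $\sqrt{2\log(2T^4n_j^{\,j})}\,\|z_j\|_U$ in absolute value.

Outside a further event of probability $1/T$, all $|\varepsilon_t|\le\sqrt{2\log(2T^2)}$. Cauchy–Schwarz and (7) then bound the noise sum for $j=J+1$ by $\sqrt{2T\log(2T^2)}\,\|z_{J+1}\|_U$. Adding the bounds gives $W(G)$. ∎

### A.3 Proof of Lemma 5.3

For $t\in\mathcal D_\ell$, let
$$\lambda_{t,j}=\log\frac{1+\sigma_j^2(G_t)}{1+\sigma_{j-1}^2(G_t)}\ge0,$$
computed before $t$ is stored. If $\sigma_{J+1}(G_t)\le1$, then $\sigma_j^2(G_t)-\sigma_{j-1}^2(G_t)\le2\lambda_{t,j}$ for all $j$. Otherwise $\sum_j\sqrt{2\lambda_{t,j}}\ge\sqrt{2\log2}>1$. Since $\beta_j\ge1$, both cases give
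$$\min\{1,W_t\}\le\sum_{j=1}^{J+1}\beta_j\sqrt{2\lambda_{t,j}}.$$

Storing $t$ multiplies $\det U_j$ by $1+\sigma_j^2(G_t)$. Let $x_j$ denote block $j$ of $x$. For the final matrices, Fischer's inequality gives
$$\sum_{t\in\mathcal D_\ell}\lambda_{t,j}=\log\frac{\det U_j}{\det U_{j-1}}\le\log\det\Big(I+\sum_{t\in\mathcal D_\ell}x_j(G_t)x_j(G_t)^\top\Big).$$
For $j\le J$, this is at most $m_j\log(1+4T)$. For $j=J+1$, it is at most $\sum_t\|x_{J+1}(G_t)\|^2\le\zeta^2$. Cauchy–Schwarz over $t$ completes the proof. ∎

### A.4 Proof of Lemma 5.4

Let $G^*$ be the optimal graph, with ties broken by a fixed order, and let $S_j=(\psi_1(G^*),\dots,\psi_j(G^*))$. Condition on the history before round $t$, and let $\nu$ be the law of $G^*$. Then $G_t$ has law $\nu$ and is independent of $f$. With $\tilde f=f-\mathbb E_tf$, the expected regret of the round is $\mathbb E_t\langle\Phi(G^*),\tilde f\rangle$.

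Let $F_j\subset L^2(\nu)$ be spanned by the functions $G\mapsto\langle\psi_i(G),v\rangle$ with $i\le j$ and $v\in\mathcal H$. Choose an orthonormal basis $\mathcal B_j$ of $F_j\ominus F_{j-1}$. Then $|\mathcal B_j|\le m_j$, and for $e\in\mathcal B_j$ the value $e(G^*)$ is a function of $S_j$. Expand
$$\Phi(G)=\sum_{j\le J}\sum_{e\in\mathcal B_j}e(G)\,c_e+\Phi^\perp(G),\qquad c_e=\mathbb E_\nu[e\,\Phi].$$
The coordinates of $\psi_1+\dots+\psi_J$ lie in $F_J$. So $\Phi^\perp$ is an orthogonal projection of $\psi_{J+1}$, and $\mathbb E_\nu\|\Phi^\perp\|^2\le\zeta^2$. Since $\mathbb E_t\|\tilde f\|^2\le1$, this term contributes at most $\zeta$ to the regret of the round.

Put $\tilde f_j=\mathbb E_t[\tilde f\mid S_j]$. By Cauchy–Schwarz and then Bessel's inequality, the contribution of $\mathcal B_j$ is
$$\sum_{e\in\mathcal B_j}\mathbb E_t\big[e(G^*)\langle c_e,\tilde f_j\rangle\big]\le\Big(m_j\,\mathbb E_t\sum_{e\in\mathcal B_j}\langle c_e,\tilde f_j\rangle^2\Big)^{1/2}\le\Big(m_j\,\mathbb E_t\langle\Phi(G_t),\tilde f_j\rangle^2\Big)^{1/2}.$$

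Given $G_t$, the reward is a variable in $[-1,1]$ plus independent noise, so it has variance proxy $2$. Conditioning on $S_j$ shifts its mean by $\langle\Phi(G_t),\tilde f_j\rangle$. Lemma B.2(c) therefore gives
$$\mathbb E_t\langle\Phi(G_t),\tilde f_j\rangle^2\le4\,I_t(S_j;(G_t,y_t)),$$
where $I_t$ is mutual information given the history. By the chain rule, the expectations of these informations sum to at most the entropy of $S_j$, which is at most $j\log n_j$. Cauchy–Schwarz over $t$ completes the proof. ∎

### A.5 Proof of Lemma 5.5

Put $\delta=Q^{-d/(d-1)}$. Let $Y$ be a maximal $\delta$-separated set of $Q$-rational points that contains $0$. By Lemma B.2(b), for each $y\in[0,1]^{d-1}$ there is $a\in[Q]$ such that $ay$ is within $Q^{-1/(d-1)}$ of an integer vector. That vector can be taken in $[0,a]^{d-1}$.

For fixed $a$, the set of such $y$ has measure at most $2^{d-1}/Q$, because multiplication by $a$ preserves measure on the torus. The values $a\le2^{-d}Q$ thus account for measure at most $1/2$.

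Every other $y$ is within $2^d\delta$ of a $Q$-rational point, and hence within $(2^d+1)\delta$ of $Y$. Therefore $|Y|\,(2(2^d+1)\delta)^{d-1}\ge1/2$, which gives $|Y|\ge cQ^d$. ∎

### A.6 Proof of Lemma 5.6

Let $h_i=u((1,y_i))$ and $\mathbf K_0=[\kappa_0(\langle h_i,h_j\rangle)]$. The matrix $[\langle h_i,h_j\rangle]$ is positive semidefinite with unit diagonal. By Lemma B.1 and the Schur product theorem, it suffices to prove $\mathbf K_0\succeq c\delta I$.

For a standard Gaussian vector $\mathbf g=(g_1,\mathbf g')\in\mathbb R\times\mathbb R^{d-1}$,
$$v^\top\mathbf K_0v=2\,\mathbb E\Big(\sum_iv_i\,\mathbb I\{\langle\mathbf g,h_i\rangle>0\}\Big)^2.$$
The direction $\omega=\mathbf g'/\|\mathbf g'\|$ is uniform. The offset $g_1/\|\mathbf g'\|$ is independent of it and has a positive continuous density.

Add the point $y_0=(2,\dots,2)$, which preserves $\delta$-separation. Put $B=2\sqrt d+1$ and
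$$\mathcal Q(v_0,v)=\mathbb E_\omega\int_{-B}^B\Big(\sum_{i=0}^Mv_i\,\mathbb I\{z+\langle\omega,y_i\rangle>0\}\Big)^2dz .$$
Then $v^\top\mathbf K_0v\ge c\,\mathcal Q(0,v)$. For $z\in[B-1,B]$ all indicators equal $1$, so $(\sum_{i\ge1}v_i)^2\le\mathcal Q(0,v)$. Choosing $v_0=-\sum_{i\ge1}v_i$ gives $\mathcal Q(v_0,v)\le(2+4B)\,\mathcal Q(0,v)$.

The coefficients now sum to zero. For such coefficients and $\chi_i\in\{0,1\}$, we have $(\sum_iv_i\chi_i)^2=-\frac12\sum_{i,j}v_iv_j|\chi_i-\chi_j|$. Integrate this identity, and then use $\sqrt\pi\,\|y\|_2=\int_0^\infty(1-e^{-\|y\|_2^2/t^2})\,dt$. This gives
$$\mathcal Q(v_0,v)=-c\sum_{i,j}v_iv_j\|y_i-y_j\|_2=\frac c{\sqrt\pi}\int_0^\infty\sum_{i,j}v_iv_j\,e^{-\|y_i-y_j\|_2^2/t^2}\,dt .$$

The integrand is nonnegative, because the Gaussian kernel is positive definite. For $t\le c_2\delta$ with $c_2$ small enough, separation bounds each off-diagonal row sum of the Gaussian matrix by
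$$\sum_{l\ge1}(2l+3)^{d-1}e^{-l^2\delta^2/t^2}\le\frac12.$$
On that interval the integrand is at least $\|v\|^2/2$. Hence $\mathcal Q(v_0,v)\ge c\delta\|v\|^2$. ∎

### A.7 Proof of Lemma 5.7

Fix $i$ and the coordinates of $a^*$ other than $i$. Let $\mathbb P_j$ be the law of the interaction when $a_i^*=j$. Let $\mathbb P_0$ be its law when the $i$-th term of the reward is deleted. Let $T_j$ count the rounds whose action has $i$-th coordinate $j$.

Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=g^2\,\mathbb E_0T_j/2$. Pinsker's inequality and concavity give
$$\frac1n\sum_j\mathbb E_jT_j\le\frac Tn+\frac{gT}2\sqrt{\frac Tn}\le\frac{3T}4 .$$
Coordinate $i$ therefore contributes regret at least $gT/4$. Summing over $i$ proves the lemma. ∎

## B Supporting Lemmas

**Lemma B.1.** *For unit vectors, $\|\phi(h)-\phi(h')\|^2\le C\|h-h'\|_2$. Moreover, $k_{\rm MLP}(h,h')-c\,\langle h,h'\rangle\,\kappa_0(\langle h,h'\rangle)$ is a positive semidefinite kernel for some $c>0$.*

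*Proof.* Let $\vartheta$ be the angle between $h$ and $h'$. Since $\kappa_1'=\kappa_0\in[0,1]$ and $\kappa_1(1)=1$, we have $z\le\kappa_1(z)\le1$. Hence $\Sigma_l\ge\cos\vartheta\ge1-\vartheta$ and $\kappa_0(\Sigma_l)\ge1-\vartheta/\pi$. Apply induction to the identity
$$l+1-\Theta_{l+1}=(l-\Theta_l)\,\kappa_0(\Sigma_l)+l\,(1-\kappa_0(\Sigma_l))+(1-\Sigma_{l+1}).$$
It gives $0\le L-\Theta_L\le L^2\vartheta$, which proves the first claim.

The functions $\kappa_0(z)-\frac12=\frac1\pi\arcsin z$ and $\kappa_1$ have nonnegative Taylor coefficients. By the Schur product theorem, $\Sigma_l$, $\Theta_l$ and $\Theta_{l+1}-\Theta_l/2$ are positive semidefinite kernels. So is $\Theta_2-\Sigma_1\kappa_0(\Sigma_1)=\Sigma_2$. The second claim follows with $c=2^{2-L}/L$. ∎

**Lemma B.2 (Classical facts).**

(a) *Fischer's inequality.* The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

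(b) *Dirichlet's theorem.* For $y\in\mathbb R^m$ and an integer $Q\ge2$, there are $a\in[Q]$ and $z\in\mathbb Z^m$ with $\|ay-z\|_\infty\le Q^{-1/m}$.

(c) *Donsker–Varadhan bound.* If $Y-\mathbb E_{\mathbb Q}Y$ is subgaussian under $\mathbb Q$ with variance proxy $\sigma^2$, then $(\mathbb E_{\mathbb P}Y-\mathbb E_{\mathbb Q}Y)^2\le2\sigma^2\,\mathrm{KL}(\mathbb P\|\mathbb Q)$ for every law $\mathbb P$.
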